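\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Federated Learning: An Elementary Proof of ODE Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits federated learning (FL) with client-specific tapering step sizes. Srihari, Paul and Bhikkaji showed that, with probability one, the global model tracks an ODE in which each client is weighted by its limiting step size ratio. Here that theorem is proved from two second-moment bounds and one use of Gronwall's inequality, with no martingale convergence theorem and no maximal inequality.

The communication rounds are grouped into blocks between consecutive squares. When the step size exponents exceed $3/4$, as the theorem assumes, the distance travelled in a block tends to zero and the block totals of the noise are absolutely summable. The theorem follows directly from these two facts. Boundedness of the iterates, which the original proof uses, is not needed for tracking.
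\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Introduction}

In federated learning, several clients train one model while their data stay private \cite{mcmahan}. The setting here is that of \cite{source}. There are $L$ clients, and client $i$ has a data distribution $\xi^{(i)}$, step sizes $a^{(i)}_k$ and weights $w^{(i)}_k\in\mathbb{R}^d$. At step $k\ge0$ it draws $m$ samples and computes, for a differentiable cost $f$, the direction
\begin{align}
g^{(i)}_k \triangleq -\frac1m\sum_{r=1}^m\nabla_w f(w^{(i)}_k,\xi^{(i)}_{k,r})
= h^{(i)}(w^{(i)}_k)+M^{(i)}_{k+1}.
\label{direction}
\end{align}
Here $h^{(i)}(w)\triangleq-E\{\nabla_w f(w,\xi^{(i)})\}$, and \eqref{direction} defines the noise $M^{(i)}_{k+1}$. The clients start from a common point, and a server averages their weights after each round of $N\ge2$ steps:
\begin{align}
w^{(i)}_{k+1}=
\begin{cases}
w^{(i)}_k+a^{(i)}_k g^{(i)}_k, & k+1\neq N,2N,\ldots,\\[2pt]
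\frac1L\sum_{l=1}^L\big(w^{(l)}_k+a^{(l)}_k g^{(l)}_k\big), & k+1=N,2N,\ldots.
\end{cases}
\label{algorithm}
\end{align}
The global model after $n$ rounds is $\bar w_{nN}\triangleq\frac1L\sum_i w^{(i)}_{nN}$. With client $1$ having the largest step sizes, it is compared with the ODE
\begin{align}
\dot w=H(w)\triangleq\frac1L\sum_{i=1}^L p^{(i)}h^{(i)}(w),
\qquad p^{(i)}\triangleq\lim_{k\to\infty}\frac{a^{(i)}_k}{a^{(1)}_k}.
\label{ode}
\end{align}
Put $T_n\triangleq\sum_{k=1}^{nN}a^{(1)}_k$, and let $\bar w(t)$ interpolate linearly between the values $\bar w(T_n)=\bar w_{nN}$. Let $w^s(t)$, $t\ge s$, solve \eqref{ode} with $w^s(s)=\bar w(s)$. The assumptions in the following statement are listed in Section~\ref{Assumptions}.

\begin{theorem}\label{main}
Assume {\bf A1}, {\bf A2}, {\bf A4} and {\bf A5}. With probability one, for every $T>0$,
\[
\lim_{s\to\infty}\ \sup_{s\le t\le s+T}\|\bar w(t)-w^s(t)\|=0.
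\]
\end{theorem}

Taking $s$ and $t$ among the aggregation times $T_n$ gives the main result of \cite[Section 4]{source}, where the iterates are also assumed to be bounded ({\bf A3}). The aim of this paper is a simpler proof.

\subsection{Related Work}

The proof in \cite{source} adapts the tracking lemma of \cite[Chapter 2]{borkar}. Therein the ODE solution is first bounded and then discretized, and its distance from the iterates is split into five error terms. These are controlled with the martingale convergence theorem and a pathwise growth bound on the noise.

A shorter proof can be assembled from classical parts, and it is the simplest earlier route known to the author. One first shows that the clients stay near their average, as is done for gossip algorithms in \cite{bianchi} and for local SGD in \cite{stich}. The average is then a Robbins--Monro scheme with a vanishing bias. Next, a maximal inequality or the martingale convergence theorem controls all partial sums of the noise over a time window. Finally, the interpolation error is estimated and Gronwall's inequality is applied \cite[Propositions 4.1 and 4.2]{benaim}. The closing Gronwall step below is this classical one. The simplification is in what precedes it.

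Passing to the squares is the device of Rajchman's strong law for uncorrelated variables \cite[Theorem 5.1.2]{chung}, and it is borrowed from there. Grouping iterations is also familiar in stochastic approximation. The time windows of \cite{qiu} have asymptotically fixed duration, and the largest partial sum of the noise in each window is estimated. The skeleton iterates of \cite{qian} use blocks of varying length, followed by the Robbins--Siegmund supermartingale theorem. In \cite{karandikar}, convergence is reduced to a generalized strong law, which is in turn verified by martingale convergence. The blocks used here are short enough for the triangle inequality to suffice inside each block, and long enough for it to suffice across blocks.

\subsection{Contributions}
\begin{enumerate}
\item Theorem~\ref{main} is proved without any limit theorem or maximal inequality for martingales. Almost sure statements come only from the fact that a nonnegative variable with finite mean is finite.
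\item One quantity, the distance travelled in a block, bounds the client drift, the interpolation error and the effect of the noise within the block. These need no separate estimates.
\item The tracking statement is obtained without {\bf A3}. When {\bf A3} holds, the same blocks give convergence to the equilibria of \eqref{ode}.
\end{enumerate}

Section~\ref{Assumptions} lists the assumptions, and Sections~\ref{Consequences} and~\ref{Convergence} contain the whole proof of Theorem~\ref{main}. Section~\ref{Equilibria} treats equilibria and two variants of the setting. Section~\ref{Conclusion} concludes.

\section{Assumptions}\label{Assumptions}

The labels follow \cite{source}, and each assumption applies to all $i=1,\ldots,L$. Norms are Euclidean.
\begin{enumerate}
\item[{\bf A1.}] The function $h^{(i)}$ is Lipschitz with constant $K$. As in \cite{source}, it is the negative gradient of $F^{(i)}(w)\triangleq E\{f(w,\xi^{(i)})\}$.
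\item[{\bf A2.}] For $k\ge1$, $a^{(i)}_k=c^{(i)}/k^{\delta_i}\le a^{(1)}_k$, where $c^{(i)}>0$ and $\frac34<\delta_i\le1$. The value $a^{(i)}_0$ is arbitrary.
\item[{\bf A3.}] With probability one, $\sup_k\|w^{(i)}_k\|<\infty$.
\item[{\bf A4.}] Samples are drawn afresh: $\xi^{(i)}_{k,r}$ has distribution $\xi^{(i)}$ and is independent of $\mathcal F_k$, the sigma-algebra generated by the initial point and all samples drawn before step $k$.
\item[{\bf A5.}] There is $G<\infty$ with $E\{\|\nabla_w f(w,\xi^{(i)})\|^2\}\le G^2$ for every $w$.
\end{enumerate}
The conditions on the mean and variance of the samples themselves in \cite{source} are not needed. Assumption {\bf A3} and the functions $F^{(i)}$ are used only in Section~\ref{Equilibria}.

\subsection{Comparison of the assumptions and tools}

Table~\ref{comparison} sets the present proof of tracking beside the two earlier routes.

\begin{table}[h!]
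\centering
\scriptsize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Ingredient} & \textbf{Here} & \textbf{Proof in \cite{source}} & \textbf{Route via \cite{benaim}}\\
\hline
Martingale convergence or maximal inequality & -- & \checkmark & \checkmark\\
\hline
Separate estimate of client drift & -- & \checkmark & \checkmark\\
\hline
Bounded iterates & -- & \checkmark & --\\
\hline
Pathwise growth bound on the noise & -- & \checkmark & --\\
\hline
Discretization of the ODE solution & -- & \checkmark & --\\
\hline
Uses of Gronwall's inequality & 1 & 2 & 1\\
\hline
\end{tabular}
\caption{Ingredients of three proofs of tracking.}
\label{comparison}
\end{table}

\section{Consequence of Assumptions}\label{Consequences}

For $j\ge1$, block $j$ consists of the steps
\[
B_j\triangleq\{k: j^2N\le k<(j+1)^2N\}.
\]
It occupies the time interval $I_j\triangleq[t_j,t_{j+1}]$, where $t_j\triangleq T_{j^2}\uparrow\infty$. The length of $I_j$ is $\tau_j\triangleq\sum_{k\in B_j}a^{(1)}_{k+1}$. Write $\delta=\delta_1$.

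\begin{enumerate}
\item[{\bf C1.}] By {\bf A5}, $\|h^{(i)}\|\le G$. Since $0\le p^{(i)}\le1$, the field $H$ is $K$-Lipschitz and bounded by $G$. The weights $w^{(i)}_k$ are $\mathcal F_k$-measurable, so {\bf A4} and {\bf A5} give
\[
E\{M^{(i)}_{k+1}\mid\mathcal F_k\}=0,\qquad
E\|M^{(i)}_{k+1}\|^2\le E\|g^{(i)}_k\|^2\le G^2.
\]
In particular, for each $i$ the vectors $M^{(i)}_1,M^{(i)}_2,\ldots$ are orthogonal in mean square.

\item[{\bf C2.}] Define the distance travelled and the total noise in block $j$ by
\[
V_j\triangleq\sum_{i=1}^L\sum_{k\in B_j}a^{(i)}_k\|g^{(i)}_k\|,
\qquad
U_j\triangleq\frac1L\sum_{i=1}^L\sum_{k\in B_j}a^{(i)}_kM^{(i)}_{k+1}.
\]
The block has $O(j)$ steps, with step sizes $O(j^{-2\delta})$. Hence, by the triangle inequality in mean square for $V_j$, and by orthogonality for each client's part of $U_j$,
\[
(EV_j^2)^{1/2}=O(j\cdot j^{-2\delta}),\qquad
E\|U_j\|\le(E\|U_j\|^2)^{1/2}=O(\sqrt j\cdot j^{-2\delta}).
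\]
The series $\sum j^{2-4\delta}$ and $\sum j^{1/2-2\delta}$ both converge exactly when $\delta>\frac34$. Thus $\sum_j(V_j^2+\|U_j\|)$ has finite mean, and with probability one
\begin{align}
\sum_j\big(V_j^2+\|U_j\|\big)<\infty.
\label{summable}
\end{align}

\item[{\bf C3.}] The number $p^{(i)}_j\triangleq\tau_j^{-1}\sum_{k\in B_j}a^{(i)}_k$ is a weighted mean of the ratios $a^{(i)}_k/a^{(1)}_{k+1}$, $k\in B_j$. By {\bf A2} these ratios tend to $p^{(i)}$, so $p^{(i)}_j\to p^{(i)}$.
\end{enumerate}

\section{Convergence analysis}\label{Convergence}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix a sample path satisfying \eqref{summable}, and let $T>0$. Let $z(t)$ be the curve that agrees with $\bar w(t)$ at the times $t_j$ and is linear on each $I_j$.

All clients begin block $j$ at $\bar w(t_j)$. Step $k$ increases their largest distance from this point by at most $\sum_i a^{(i)}_k\|g^{(i)}_k\|$, because averaging cannot increase it. So up to the end of the block they stay in the closed ball of radius $V_j$ about $\bar w(t_j)$. By convexity, so do $\bar w(t)$ and $z(t)$. Therefore
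\begin{align}
\|w^{(i)}_k-\bar w(t)\|\le2V_j,\quad \|z(t)-\bar w(t)\|\le2V_j,
\qquad k\in B_j,\ t\in I_j.
\label{ball}
\end{align}

Averaging also preserves the mean of the clients. Summing \eqref{algorithm} over the block thus gives
\begin{align}
\bar w(t_{j+1})-\bar w(t_j)=U_j+\frac1L\sum_{i=1}^L\sum_{k\in B_j}a^{(i)}_kh^{(i)}(w^{(i)}_k).
\label{increment}
\end{align}
For $t$ inside $I_j$, the left side is $\tau_j\dot z(t)$. Divide by $\tau_j$, replace each $w^{(i)}_k$ by $\bar w(t)$ using \eqref{ball}, and then replace $p^{(i)}_j$ by $p^{(i)}$. This yields
\begin{align}
\Big\|\dot z(t)-H(\bar w(t))-\frac{U_j}{\tau_j}\Big\|
\le\max_i\Big(2Kp^{(i)}_jV_j+G\,|p^{(i)}_j-p^{(i)}|\Big)\triangleq\eta_j,
\label{slope}
\end{align}
and $\eta_j\to0$ by \eqref{summable} and {\bf C3}.

Let $t_J\le s\le t\le s+T$. Integrate \eqref{slope} over $[s,t]$, and use \eqref{ball} to replace $z$ by $\bar w$ at the two endpoints:
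\begin{align}
\Big\|\bar w(t)-\bar w(s)-\int_s^tH(\bar w(u))\,du\Big\|
&\le4\sup_{j\ge J}V_j+T\sup_{j\ge J}\eta_j+\sum_{j\ge J}\|U_j\|.
\label{defect}
\end{align}
Call the right side $\varepsilon_J$. It tends to zero as $J\to\infty$. Since $w^s(t)=\bar w(s)+\int_s^tH(w^s(u))\,du$,
\[
\|\bar w(t)-w^s(t)\|\le\varepsilon_J+K\int_s^t\|\bar w(u)-w^s(u)\|\,du.
\]
Gronwall's inequality gives $\|\bar w(t)-w^s(t)\|\le\varepsilon_Je^{KT}$ whenever $t_J\le s\le t\le s+T$, which proves the theorem.
\end{proof}

\section{Equilibria and variants}\label{Equilibria}

\subsection{Convergence to equilibria}

In \cite{source}, convergence to an equilibrium is stated as a consequence of tracking when the ODE is asymptotically stable. A proof is included here so that this consequence does not rest on an outside limit set theorem. It is the usual descent argument for gradient methods with errors (see \cite{bertsekas}), applied to blocks.

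\begin{corollary}\label{limit}
Assume {\bf A1}--{\bf A5}. With probability one, every limit point of $\bar w(t)$ is a zero of $H$, and if one of them is an isolated zero, then $\bar w(t)$ and all the $w^{(i)}_k$ converge to it. In particular, if \eqref{ode} has a globally asymptotically stable equilibrium, the iterates converge to it with probability one.
\end{corollary}

\begin{proof}
Fix a bounded path satisfying \eqref{summable}. Put $x_j=\bar w(t_j)$ and
\[
q^{(i)}_j=\frac{a^{(i)}_{j^2N}}{a^{(1)}_{j^2N}},\qquad
F_j=\frac1L\sum_{i=1}^Lq^{(i)}_jF^{(i)},\qquad H_j=-\nabla F_j.
\]
By {\bf A2}, the sequence $q^{(i)}_j\le1$ is nonincreasing with limit $p^{(i)}$, and $p^{(i)}_j=q^{(i)}_j+O(1/j)$. So \eqref{ball} and \eqref{increment} give
\[
x_{j+1}-x_j=\tau_jH_j(x_j)+e_j,\qquad
\|e_j\|\le\|U_j\|+O\big(\tau_j(V_j+1/j)\big).
\]
The sequences $\tau_j=O(j^{1-2\delta})$, $V_j$ and $1/j$ are square summable, so $\sum_j\|e_j\|<\infty$. As $H_j$ is $K$-Lipschitz and $\|x_{j+1}-x_j\|\le V_j$, Taylor's formula gives
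\[
\tau_j\|H_j(x_j)\|^2\le F_j(x_j)-F_j(x_{j+1})+G\|e_j\|+\tfrac K2V_j^2.
\]
The $x_j$ are bounded, so after adding constants to the $F^{(i)}$ one may assume that all $F^{(i)}(x_j)\ge0$. Then $F_j(x_{j+1})\ge F_{j+1}(x_{j+1})\ge0$, and telescoping shows that $\sum_j\tau_j\|H_j(x_j)\|^2<\infty$.

Since $\sup_{t\in I_j}\|H(\bar w(t))-H_j(x_j)\|\to0$, it follows that for every $T>0$
\[
\int_s^{s+T}\|H(\bar w(t))\|^2\,dt\to0\qquad\text{as }s\to\infty.
\]
By Theorem~\ref{main}, $\|\bar w(t)-\bar w(s)\|\le GT+o(1)$ uniformly on $[s,s+T]$. Hence $\limsup_s\|H(\bar w(s))\|\le KGT$. Letting $T\downarrow0$ gives $H(\bar w(s))\to0$.

The limit set of a bounded continuous curve is nonempty and connected. If it contains an isolated zero of $H$, it is therefore that single point. The local weights have the same limit by \eqref{ball}. Finally, a globally asymptotically stable equilibrium is the only zero of $H$.
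\end{proof}

Any asymptotically stable equilibrium is an isolated zero of $H$. It is also a local minimizer of $\sum_ip^{(i)}F^{(i)}$, because nearby solutions of \eqref{ode} converge to it and this function does not increase along them.

\subsection{Averaging counted as a step}

The convergence analysis of \cite{source} sums $N$ gradient steps per round, as in \eqref{algorithm}. The recursion displayed in its introduction instead spends the instants $0,N,2N,\ldots$ on averaging alone. Its global models are those of \eqref{algorithm} with every $a^{(i)}_{nN}$ replaced by zero.

In the proof of Theorem~\ref{main}, this change affects only {\bf C3}. If the omitted steps are also left out of $T_n$, then $p^{(i)}_j\to p^{(i)}$ still holds, and so does the theorem. If they are kept in $T_n$, then $p^{(i)}_j\to\frac{N-1}Np^{(i)}$, since the original step sizes of a client agree within a block up to a factor $1+O(1/j)$. The same proof then gives tracking of $\dot w=\frac{N-1}NH(w)$, which has the same orbits as \eqref{ode}.

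\subsection{Smaller step size exponents}

Square blocks need $\delta>\frac34$, which is the range considered in \cite{source}. Theorem~\ref{main} extends to $\frac12<\delta_i\le1$ if one admits the classical theorem that a martingale bounded in mean square converges almost surely \cite[Chapter 12]{williams}.

To see this, let each block be a single round. Then $EV_j^2$ and $E\|U_j\|^2$ are $O(j^{-2\delta})$. So, with probability one, $V_j\to0$ and the martingale series $\sum_jU_j$ converges. The step function equal to $U_j/\tau_j$ on $I_j$ has a piecewise linear primitive with value $-\sum_{l\ge j}U_l$ at $t_j$. The last term of \eqref{defect} can therefore be replaced by $2\sup_{j\ge J}\|\sum_{l\ge j}U_l\|$, which tends to zero. The rest of Section~\ref{Convergence} is unchanged.

\section{Conclusion}\label{Conclusion}

Observed at the rounds $1,4,9,\ldots$, the global model is an Euler scheme for \eqref{ode} with a vanishing bias and an absolutely summable error. Between two such rounds, all the models stay in one ball whose radius tends to zero. Both facts come from second moments and the condition $\delta>\frac34$. Together with Gronwall's inequality they give the tracking theorem of \cite{source}, without bounded iterates.

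\paragraph{{\bf Future Directions}}
Section~\ref{Convergence} uses the randomness only through \eqref{summable}, and the server only through the facts that averaging preserves means and balls and that the clients agree at the ends of each block. This suggests trying the same blocks for correlated client data and for delayed aggregation.

\begin{thebibliography}{99}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, B.~Ag\"uera y Arcas, Communication-efficient learning of deep networks from decentralized data, in: Proc. AISTATS, 2017.

\bibitem{source}
Srihari P~V, A.~K. Paul, B.~Bhikkaji, Federated learning: A stochastic approximation approach, arXiv:2402.12945.

\bibitem{borkar}
V.~S. Borkar, Stochastic Approximation: A Dynamical Systems Viewpoint, Cambridge University Press, 2008.

\bibitem{bianchi}
P.~Bianchi, G.~Fort, W.~Hachem, Performance of a distributed stochastic approximation algorithm, IEEE Trans. Inform. Theory 59 (2013) 7405--7418.

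\bibitem{stich}
S.~U. Stich, Local SGD converges fast and communicates little, arXiv:1805.09767.

\bibitem{benaim}
M.~Bena\"im, Dynamics of stochastic approximation algorithms, S\'eminaire de Probabilit\'es 33 (1999) 1--68.

\bibitem{chung}
K.~L. Chung, A Course in Probability Theory, 3rd ed., Academic Press, 2001.

\bibitem{qiu}
J.~Qiu, B.~Ma, A.~Milzarek, Convergence of SGD with momentum in the nonconvex case: A time window-based analysis, arXiv:2405.16954.

\bibitem{qian}
X.~Qian, Z.~Xie, X.~Liu, S.~Zhang, Almost sure convergence rates and concentration of stochastic approximation and reinforcement learning with Markovian noise, arXiv:2411.13711.

\bibitem{karandikar}
R.~L. Karandikar, B.~V. Rao, M.~Vidyasagar, Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343.

\bibitem{bertsekas}
D.~P. Bertsekas, J.~N. Tsitsiklis, Gradient convergence in gradient methods with errors, SIAM J. Optim. 10 (2000) 627--642.

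\bibitem{williams}
D.~Williams, Probability with Martingales, Cambridge University Press, 1991.

\end{thebibliography}

\end{document}
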